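# From existence to scalarization: nondominated elements of tilted Bishop–Phelps ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let ℓ be a continuous map from an open convex subset of a Banach space into the dual. We study the variable ordering structures formed by the Bishop–Phelps cones of its tilts ℓ + φ, where φ is a constant functional. In infinite dimensions, all nonempty finite sets have weakly nondominated elements for all tilts if and only if there is one functional f such that the minimizers of f + φ over any set are weakly nondominated. In that case all nonempty closed bounded sets have nondominated elements once the cones are narrowed by any factor greater than one.

In finite dimension n ≥ 3 the equivalence fails, and we determine by how much. Suppose that ℓ is Lipschitz and that κ ≥ 3 bounds the product of its Lipschitz rank and the diameter of its domain. Then the worst-case narrowing factor needed to pass from existence to scalarization has the order 1 + log κ / log(n log κ). The upper and lower bounds hold for every norm, with absolute constants, and the lower bound is attained by monotone maps. In the Euclidean plane the factor is at least of order √κ.

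**Key Words:** Vector optimization, variable ordering structure, Bishop–Phelps cone, nondominated element, scalarization, cyclic monotonicity.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 47H05, 49J53.

## 1 Introduction

In Yu's model of preferences [18], each point y of the objective space carries its own cone 𝒟(y) and dominates the other points of y + 𝒟(y). This relation need not be transitive. Two basic facts of classical vector optimization are therefore lost. A finite set may have no nondominated element, and there may be no scalar problem whose solutions are nondominated.

Eichfelder and Ha [10] treated the Bishop–Phelps cones (BP cones) 𝒟(y) = {u | ‖u‖ ≤ ℓ(y)(u)}. They showed that ȳ is nondominated in a set exactly when it is the strict minimizer over that set of

$$\xi_{\bar y}(y)=\ell(y)(y-\bar y)+\|y-\bar y\|,$$

and they derived optimality conditions and duality results from this. Since ξ_ȳ depends on ȳ, it tests a candidate but does not produce one. Their existence result [10, Theorem 3.19] needs a compact set A and a Lipschitz rank K of ℓ with K‖a‖ ≤ 1 on A. This leaves two questions. For which ℓ do nondominated elements exist? When can they be found by minimizing a functional that does not depend on the candidate?

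Lipschitz bounds and monotonicity, two main hypotheses of [10], are unaffected if a constant φ is added to ℓ. The classical case ℓ = 0 is also a statement about every φ [5]. We therefore pose both questions for the family of all *tilts* ℓ + φ. The answer delimits every existence criterion for arbitrary sets that is invariant under the addition of constants.

Sufficient conditions for existence and Ekeland-type principles under variable orderings can be found in [2, 8, 9]. Existence on finite sets amounts to the absence of cycles, and this extends to compact sets for relations with open sections [3]. For a single cone field in finite dimensions, the stable absence of closed trajectories yields an increasing function [4, 13]. If the cones are replaced by open half-spaces, absence of cycles is cyclic quasimonotonicity [6], and De Pascale and Pegon [7] recently obtained quasiconvex potentials for it in separable Banach spaces. These functions belong to one ordering and record only the signs of increments. The idea of using all tilts to turn a sign condition into an inequality goes back, for pairs of points, to Aussel, Corvellec and Lassonde [1]. Our subject is BP cones, and we claim nothing new for half-spaces.

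We compare two numbers. The *existence threshold* ex(ℓ) is the factor by which the cones must be narrowed so that all finite sets have nondominated elements for all tilts. The *scalarization threshold* sc(ℓ) is the factor needed so that, for one functional f, minimizing f + φ always gives nondominated elements. Clearly ex(ℓ) ≤ sc(ℓ).

We prove that the two thresholds are equal for every continuous ℓ on an open convex subset of an infinite-dimensional normed space. In each normed space of finite dimension n ≥ 3 we prove, for κ ≥ 3,

$$10^{-6}\,\Lambda(n,\kappa)\ \le\ \sup \operatorname{sc}(\ell)\ \le\ 60\,\Lambda(n,\kappa),\qquad \Lambda(n,\kappa):=1+\frac{\log\kappa}{\log(n\log\kappa)}. \tag{1}$$

The supremum runs over the maps ℓ with ex(ℓ) ≤ 1 that are Lipschitz of rank K on an open convex set of diameter at most R, where KR ≤ κ. The trivial upper bound is κ. For fixed n the true order is thus log κ / log log κ.

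Section 2 fixes the notation. Section 3 describes sc(ℓ) by potentials and gives an existence result without compactness. Section 4 contains the infinite-dimensional theorem and the upper bound in (1). The lower bound and the planar example are in Section 5, and Section 6 concludes.

## 2 Auxiliary: tilted Bishop–Phelps cones and cycles

### 2.1 Tilted Bishop–Phelps cones

Throughout, Y is a real normed space, Ω ⊂ Y is nonempty, open and convex, and ℓ: Ω → Y* is norm continuous. For s > 0 and φ ∈ Y* put

$$\mathcal D_{s,\phi}(y):=\{u\in Y\mid s\|u\|\le(\ell(y)+\phi)(u)\}.$$

This is the BP cone of (ℓ(y) + φ)/s, and it narrows as s grows. The single-norm ordering map of [10] is $\mathcal D_{1,0}$.

**Definition 2.1.** Let ā ∈ A ⊂ Ω.

(i) ā is a *nondominated element* of A w.r.t. $\mathcal D_{s,\phi}$ if no a ∈ A∖{ā} satisfies $\bar a-a\in\mathcal D_{s,\phi}(a)$.

(ii) ā is a *weakly nondominated element* of A w.r.t. $\mathcal D_{s,\phi}$ if no a ∈ A satisfies s‖ā − a‖ < (ℓ(a) + φ)(ā − a).

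If ‖ℓ(a) + φ‖ > s on A, then (ii) agrees with the usual definition by interiors of cones [10, Proposition 2.3].

### 2.2 Cycles and circulation

A *cycle* is a sequence **y** = (y₀, …, y_m) in Ω with m ≥ 1 and y_m = y₀. Its steps are u_i := y_{i+1} − y_i, and we set

$$\Sigma(\mathbf y):=\sum_{i<m}\ell(y_i)(u_i),\qquad L(\mathbf y):=\sum_{i<m}\|u_i\|.$$

It is a *domination cycle* for $\mathcal D_{s,\phi}$ if $0\ne u_i\in\mathcal D_{s,\phi}(y_i)$ for all i.

**Lemma 2.2.** *All nonempty finite subsets of Ω have nondominated elements w.r.t. $\mathcal D_{s,\phi}$ if and only if there is no domination cycle.*

*Proof.* The points of a domination cycle form a set without nondominated elements. Conversely, in a finite set without nondominated elements, pass repeatedly from a point to one that dominates it, until a point recurs. □

For a Lipschitz curve γ in Ω, let L(γ) be its length and put

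$$I(\gamma):=\int\ell(\gamma(t))(\gamma'(t))\,dt.$$

If γ is closed, then I(γ) is the limit of Σ(**y**) over inscribed cycles **y** whose mesh tends to zero. These cycles satisfy L(**y**) ≤ L(γ).

We use two classical facts about an n-dimensional normed space [17]. By John's theorem it has a Euclidean norm |·| with

$$|u|\le\|u\|\le\sqrt n\,|u|. \tag{2}$$

By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one.

## 3 Potentials and nondominated elements

### 3.1 The two thresholds

**Definition 3.1.** (i) ex(ℓ) is the infimum of all s > 0 such that, for every φ ∈ Y*, every nonempty finite subset of Ω has a nondominated element w.r.t. $\mathcal D_{s,\phi}$.

(ii) sc(ℓ) is the infimum of all s > 0 for which some f: Ω → ℝ has the following property. For every φ ∈ Y* and every A ⊂ Ω, each minimizer of f + φ over A is a nondominated element of A w.r.t. $\mathcal D_{s,\phi}$.

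The infimum of the empty set is +∞. Both properties persist when s increases. Both thresholds are positively homogeneous in ℓ, and ex(ℓ) ≤ sc(ℓ).

**Definition 3.2.** For s ≥ 0, a function f: Ω → ℝ is an *s-potential* of ℓ if

$$f(z)-f(y)\ge\ell(y)(z-y)-s\|z-y\|\qquad\text{for all }y,z\in\Omega. \tag{3}$$

For s = 1 this says that f(y) − f(ȳ) ≤ ξ_ȳ(y) for all y and ȳ. A 1-potential thus bounds all the scalarizing functionals of [10] from below at once.

**Proposition 3.3.** *For s ≥ 0 the following are equivalent:*

(i) *sc(ℓ) ≤ s;*

(ii) *Σ(**y**) ≤ sL(**y**) for all cycles **y**;*

(iii) *ℓ has an s-potential.*

*Proof.* (i) ⇒ (ii). Let s′ > s and take f as in Definition 3.1(ii) for s′. Given y ≠ z, choose φ with φ(z − y) = f(y) − f(z). Then z minimizes f + φ over {y, z}, so it is not dominated by y. This gives (3) with s′ in place of s. Sum along a cycle and let s′ decrease to s.

(ii) ⇒ (iii). We use Rockafellar's construction [15]; see [16] for versions with an error term. Fix y₀ ∈ Ω. Let f(z) be the supremum of $\sum_i(\ell(y_i)(u_i)-s\|u_i\|)$ over all finite sequences in Ω from y₀ to z. Closing a sequence to a cycle shows that f(z) ≤ ℓ(z)(z − y₀) + s‖z − y₀‖, so f is finite. Appending one more point to a sequence gives (3).

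(iii) ⇒ (i). For s′ > s, inequality (3) yields

$$z-y\in\mathcal D_{s',\phi}(y)\ \Longrightarrow\ (f+\phi)(z)-(f+\phi)(y)\ge(s'-s)\|z-y\|. \tag{4}$$

So a minimizer of f + φ is not dominated. □

### 3.2 Existence result

**Theorem 3.4.** *Let f be an s-potential of ℓ, let s′ > s and φ ∈ Y\*, and put g := f + φ. Let A ⊂ Ω be bounded and complete. For each a₀ ∈ A there is a nondominated element ā of A w.r.t. $\mathcal D_{s',\phi}$ with*

$$(s'-s)\|\bar a-a_0\|\le g(a_0)-g(\bar a).$$

*Proof.* By (3), g is lower semicontinuous and bounded below on A. Ekeland's principle [11] gives a point ā ∈ A that satisfies the stated estimate and g(a) + (s′ − s)‖a − ā‖ > g(ā) for all a ∈ A∖{ā}. By (4), ā is nondominated. □

For a problem with a single- or set-valued objective F on a feasible set X, one takes A = F(X).

**Example 3.5.** (i) Let ℓ be Lipschitz of rank K, and let Ω lie within distance r of a point y₀ ∈ Ω. Then the linear functional ℓ(y₀) is a Kr-potential. In particular,

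$$\operatorname{ex}(\ell)\le\operatorname{sc}(\ell)\le K\operatorname{diam}\Omega. \tag{5}$$

With y₀ = 0 and Kr < 1, Theorem 3.4 recovers [10, Theorem 3.19(ii)].

(ii) Let Ω be the open ball of radius r about 0. Let ℓ be continuously differentiable and *monotone*, i.e. (ℓ(z) − ℓ(y))(z − y) ≥ 0 for all y, z. Suppose that

$$|\ell'(y)(u)(v)-\ell'(y)(v)(u)|\le\omega\|u\|\|v\|\qquad\text{for all } y,u,v.$$

Put $f(y):=\int_0^1\ell(ty)(y)\,dt$. Then

$$f'(y)(v)-\ell(y)(v)=\int_0^1t\,[\ell'(ty)(v)(y)-\ell'(ty)(y)(v)]\,dt,$$

so ‖f′ − ℓ‖ ≤ ωr/2. Integration along segments and monotonicity show that f is an (ωr/2)-potential. Only the skew part of ℓ′ enters this bound.

## 4 Existence implies scalarization

### 4.1 Infinite-dimensional spaces

A domination cycle must gain at every step, whereas Proposition 3.3 concerns only the total gain. The next lemma uses one free direction to spread the total gain evenly over the steps. The idea is that of the money-pump argument in economics.

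**Lemma 4.1.** *Let ex(ℓ) < ∞. Every cycle **y** contained in a closed affine hyperplane satisfies Σ(**y**) ≤ ex(ℓ) L(**y**).*

*Proof.* Suppose that Σ(**y**) > sL(**y**) for some s > ex(ℓ). Then the numbers b_i := ℓ(y_i)(u_i) − s‖u_i‖ have a positive mean b̄. Put h₀ := 0 and h_{i+1} := h_i + b̄ − b_i, so that h_m = 0.

Choose ψ ∈ Y* vanishing on all u_i, and v ∈ Y with ψ(v) = 1. For small ε > 0 the points $y_i^\varepsilon:=y_i+\varepsilon h_iv$ form a cycle in Ω. Its steps satisfy $\psi(u_i^\varepsilon)=\varepsilon(h_{i+1}-h_i)$. By continuity of ℓ, as ε → 0,

$$(\ell(y_i^\varepsilon)+\psi/\varepsilon)(u_i^\varepsilon)-s\|u_i^\varepsilon\|\ \longrightarrow\ b_i+h_{i+1}-h_i=\bar b>0.$$

For small ε we obtain a domination cycle for $\mathcal D_{s,\psi/\varepsilon}$. By Lemma 2.2 this contradicts s > ex(ℓ). □

**Theorem 4.2.** *Let Y be infinite-dimensional. Then ex(ℓ) = sc(ℓ), and the following are equivalent.*

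(i) *For every φ ∈ Y\*, every nonempty finite A ⊂ Ω has a weakly nondominated element w.r.t. $\mathcal D_{1,\phi}$.*

(ii) *There is f: Ω → ℝ with f(y) − f(ȳ) ≤ ξ_ȳ(y) for all y, ȳ ∈ Ω.*

(iii) *There is f: Ω → ℝ such that, for every φ ∈ Y\* and A ⊂ Ω, each minimizer of f + φ over A is weakly nondominated w.r.t. $\mathcal D_{1,\phi}$.*

(iv) *For every s > 1 and φ ∈ Y\*, every nonempty bounded complete A ⊂ Ω has a nondominated element w.r.t. $\mathcal D_{s,\phi}$.*

*Proof.* By the Hahn–Banach theorem every cycle lies in a closed affine hyperplane. Lemma 4.1 and Proposition 3.3 give sc(ℓ) ≤ ex(ℓ), and hence equality.

A domination cycle for $\mathcal D_{s,\phi}$ with s > 1 has no weakly nondominated element w.r.t. $\mathcal D_{1,\phi}$. So each of (i) and (iv) implies ex(ℓ) ≤ 1. Then sc(ℓ) ≤ 1, and (ii) follows from Proposition 3.3. The implications (ii) ⇒ (iii) ⇒ (i) follow from the definitions, and (ii) ⇒ (iv) is Theorem 3.4. □

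For ℓ = 0, statement (iv) is the existence principle behind the Bishop–Phelps theorem. Theorem 4.2 identifies all continuous maps ℓ for which it remains true.

**Remark 4.3.** (i) In [10] the norm in the cone at y may also depend on y. Suppose that (y, u) ↦ ‖u‖_y is continuous, and measure each step in the norm of its initial point. The proofs of Proposition 3.3 and Lemma 4.1 are unchanged. Hence the equality of the thresholds and the equivalence of (i)–(iii) hold in that setting too.

(ii) Existence for a single tilt is not enough. On the open unit ball of a Hilbert space with orthonormal vectors e₁, e₂, take ℓ(y) = k(2 + ⟨y, e₂⟩)e₁ with k > 0. For φ = 0 the first coordinate increases strictly under domination, so there is no domination cycle. Circles in the span of e₁ and e₂ nevertheless give sc(ℓ) ≥ k/2.

### 4.2 Finite-dimensional spaces

In dimension n, Lemma 4.1 covers all cycles with at most n points. Longer cycles have to be decomposed. To gain the factor log log κ we use that a rectifiable curve is nearly straight at most scales, a principle familiar from Jones's traveling salesman theorem [14].

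**Theorem 4.4.** *Let 3 ≤ n = dim Y < ∞, let diam Ω ≤ R < ∞, and let ℓ be Lipschitz of rank K.*

(i) *If s > 0, ex(ℓ) ≤ s and κ ≥ max{3, KR/s}, then sc(ℓ) ≤ 60 Λ(n, κ) s.*

(ii) *One has $\operatorname{sc}(\ell)\le\operatorname{ex}(\ell)+4KR/\sqrt{n-2}$.*

*Proof.* (i) By homogeneity assume s = 1. Write N := log κ > 1 and Λ := Λ(n, κ) = 1 + N/log(nN).

*Step 1: reduction to circulation.* A closed polygon with at most n vertices lies in a hyperplane. Applying Lemma 4.1 to its subdivisions, in both orientations, gives

$$|I(\gamma)|\le L(\gamma)\quad\text{for every closed polygon }\gamma\text{ in }\Omega\text{ with at most }n\text{ vertices}. \tag{6}$$

For the cycle (y, y + tu, y) with t > 0, the same lemma gives ℓ(y)(u) ≤ ℓ(y + tu)(u) + 2‖u‖. Now let **y** be any cycle of length L > 0, and let γ: [0, L] → Ω be its polygon, parametrized by arc length. Integrating the last inequality along each edge yields

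$$\Sigma(\mathbf y)\le I(\gamma)+2L.$$

By Proposition 3.3 it suffices to prove I(γ) ≤ 56ΛL.

*Step 2: interpolation.* Fix an integer b ≥ 2, and put J := ⌈N/log b⌉ and m₀ := ⌈L/R⌉. The *cells of level j* are the m₀bʲ equal subintervals of [0, L]. Their length is δ_j ≤ Rb⁻ʲ. Let γ_j be affine on these cells and agree with γ at their endpoints. It is a closed 1-Lipschitz curve in Ω.

If m₀ = 1, then γ₀ is constant. Otherwise m₀ ≤ 2L/R, and I(γ₀) is a sum of circulations around at most m₀ triangles with common vertex γ(0). Each has perimeter at most 3R. In both cases (6) gives |I(γ₀)| ≤ 6L.

On a cell of level J, the curves γ and γ_J have the same endpoints and length at most δ_J. Subtracting from ℓ its value at their initial point shows that the two integrals differ by at most 2Kδ_J². Since Kδ_J ≤ 1, we get |I(γ) − I(γ_J)| ≤ 2L. Therefore

$$I(\gamma)\le 8L+\sum_{j<J}|I(\gamma_{j+1})-I(\gamma_j)|. \tag{7}$$

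*Step 3: the case $n\ge N^{1/4}$.* Take b = n − 1. Over a cell of level j, the curve γ_{j+1} and the reversed curve γ_j form a closed polygon with at most n vertices and length at most 2δ_j. By (6), each term of the sum in (7) is at most 2L. Also log(nN) ≤ 5 log n ≤ 10 log b, so J ≤ 10Λ. Hence I(γ) ≤ 28ΛL.

*Step 4: the case $n<N^{1/4}$.* Take $b=\lceil N^{1/4}\rceil$ and put $\Delta_j:=\gamma_{j+1}'-\gamma_j'$. On a cell T of level j,

$$\|\gamma_{j+1}-\gamma_j\|\le d_T:=\int_T\|\Delta_j\|.$$

Join γ_{j+1}(t) to γ_j(t) at the endpoints t of the b subcells of T. This splits the closed polygon over T into b quadrilaterals, each of perimeter at most 2δ_{j+1} + 2d_T. A diagonal splits a quadrilateral into two triangles whose total perimeter is at most twice its own. So (6) yields

$$|I(\gamma_{j+1})-I(\gamma_j)|\le 4L+4b\int_0^L\|\Delta_j\|.$$

On each cell of level j, the derivative γ_j′ is the mean of γ′. Hence the Δ_j are orthogonal in L² for the Euclidean norm (2), and $\sum_j\int|\Delta_j|^2\le\int|\gamma'|^2\le L$. By the Cauchy–Schwarz inequality, $\sum_{j<J}\int\|\Delta_j\|\le L\sqrt{nJ}$. Thus (7) gives

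$$I(\gamma)\le\big(8+4J+4b\sqrt{nJ}\big)L.$$

In the present case log(nN) ≤ (5/4) log N ≤ 5 log b, so J ≤ 5Λ. From $\log N\le\frac32N^{1/4}$ we also get $\Lambda\ge\frac12N^{3/4}$. Consequently $b\sqrt n\le2N^{3/8}\le2\sqrt{2\Lambda}$, and $b\sqrt{nJ}\le7\Lambda$. It follows that I(γ) ≤ 56ΛL.

(ii) Put $\delta:=R/\sqrt{n-2}$, and let **y** be a cycle of length L. Split it into consecutive blocks of steps, ending each block as soon as its length reaches δ. Only the last block may be shorter. In each block, the initial points of all steps lie within δ of the first one. Replacing each block by a single step therefore gives a cycle **z** = (z₀, …, z_{m′}) with

$$L(\mathbf z)\le L,\qquad m'-1\le L/\delta,\qquad \Sigma(\mathbf y)\le\Sigma(\mathbf z)+K\delta L.$$

At each positive multiple j < m′ of n − 2, insert the detour z_j → z₀ → z_j. A detour lowers Σ by at most KR² and adds at most 2R to the length. The result is a concatenation of cycles with at most n points each. Lemma 4.1 and (5) give

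$$\Sigma(\mathbf z)\le\operatorname{ex}(\ell)L+\frac{L}{\delta(n-2)}\big(KR^2+2R\operatorname{ex}(\ell)\big)\le\Big(\operatorname{ex}(\ell)+\frac{3KR}{\sqrt{n-2}}\Big)L.$$

Proposition 3.3 completes the proof. □

## 5 Sharpness results

**Theorem 5.1.** *Let Y be any normed space of finite dimension n ≥ 3, and let κ ≥ 3. There are an open ball Ω ⊂ Y and a monotone map ℓ: Ω → Y\*, Lipschitz of rank K, such that*

$$K\operatorname{diam}\Omega\le\kappa,\qquad \operatorname{ex}(\ell)\le1,\qquad \operatorname{sc}(\ell)\ge10^{-6}\Lambda(n,\kappa).$$

We place a large circulation along a curve that oscillates on M scales. We then add the gradient of a steep quadratic, which confines any domination cycle to a thin neighborhood of a parabolic cylinder. At every scale the curve spends a fixed fraction of its time away from that cylinder, and this makes the circulation unavailable to the cycle.

### 5.1 Construction of the ordering map

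Choose v₀ ∈ Y and τ ∈ Y* with ‖v₀‖ = ‖τ‖ = τ(v₀) = 1. Let Z := ker τ and Px := x − τ(x)v₀, so that ‖P‖ ≤ 2. Let v₁, …, v_{n−1} be an Auerbach basis of Z. For φ ∈ Y* put $a(\phi):=\big(\sum_{j=1}^{n-1}\phi(v_j)^2\big)^{1/2}$. Then

$$|\phi(z)|\le\sqrt n\,a(\phi)\|z\|\qquad\text{for }z\in Z. \tag{8}$$

For 1 ≤ j < n let m_j := 2(2nj² + j) + 1. These integers are odd and at most 4n³. The sum m_i + m_j determines i + j and i² + j², and hence the set {i, j}. So they form a Sidon set, in the manner of [12]. Define

$$p(\theta):=\sum_{j=1}^{n-1}\cos(4\pi m_j\theta)\,v_j.$$

Then p(θ + 1/4) = −p(θ). The norms of p, p′ and p″ are at most n(16πn³)² ≤ n¹⁵.

**Lemma 5.2.** *For each φ ∈ Y\*, the set of θ ∈ [0, 1/4) with |φ(p(θ))| ≥ a(φ)/2 has measure at least 1/128.*

*Proof.* We use the Paley–Zygmund argument. Assume a := a(φ) > 0. The function φ∘p is the real part of $\sum_j\phi(v_j)\exp(4\pi i m_j\theta)$. Orthogonality and the Sidon property give

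$$\int_0^1(\phi\circ p)^2=a^2/2,\qquad \int_0^1(\phi\circ p)^4\le2a^4.$$

Let μ be the measure of the subset of [0, 1] where |φ∘p| ≥ a/2. By the Cauchy–Schwarz inequality, $a^2/2\le a^2/4+a^2\sqrt{2\mu}$, so μ ≥ 1/32. The claim follows because |φ∘p| has period 1/4. □

Fix an integer M ≥ 1 and put

$$q:=Mn^{18},\qquad\beta:=\frac1{Mn^{15}},\qquad r_k:=q^{-k},\qquad\lambda:=9nq^{2M+2}.$$

For 0 ≤ k ≤ M define $g_k(t):=\beta\sum_{i=1}^kr_i\,p(t/r_i)\in Z$. The bounds on p give

$$\|g_k'\|\le1,\qquad\|g_k''\|\le1/r_k,\qquad\|g_M-g_k\|\le r_{k+1}. \tag{9}$$

The function d(x) := ‖Px − g_M(τ(x))‖ is 3-Lipschitz. For 1 ≤ k ≤ M + 1 let

$$\chi_k(x):=\min\{1,\max\{0,\,2-d(x)/r_k\}\},\qquad\text{and put}\qquad W:=\sum_{k=1}^M\chi_{k+1}.$$

Thus χ_k equals 1 where d ≤ r_k, vanishes where d ≥ 2r_k, and is Lipschitz of rank 3/r_k. The function W is Lipschitz of rank $6q^{M+1}$.

Let Q: Y → Y* be given by the inner product of the Euclidean norm (2). Then ‖Q‖ ≤ 1 and (Qu)(u) ≥ ‖u‖²/n. On the open ball Ω of radius 3 about 0 define

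$$\ell_M(x):=\big(\lambda\tau(x)+W(x)\big)\,\tau+Qx.$$

**Proposition 5.3.** *The map ℓ_M is monotone and Lipschitz of rank 2λ, and sc(ℓ_M) ≥ M/6.*

*Proof.* The Lipschitz rank is at most $\lambda+6q^{M+1}+1\le2\lambda$. With u = z − y,

$$(\ell_M(z)-\ell_M(y))(u)\ge\lambda\tau(u)^2-6q^{M+1}|\tau(u)|\,\|u\|+\frac{\|u\|^2}{n}=\Big(\sqrt\lambda\,|\tau(u)|-\frac{\|u\|}{\sqrt n}\Big)^2\ge0.$$

Put x(t) := tv₀ + g_M(t). Let γ follow x(t) from t = 0 to t = 1, move straight to x(1) + v₁, return along x(t) + v₁, and move straight back to x(0). By (9), γ lies in Ω and has length at most 6.

On the first arc W = M. On the return arc d = 1, so W = 0. On the two segments τ is constant. The remaining terms of ℓ_M form a gradient, so I(γ) = M. Applying Proposition 3.3 to inscribed cycles gives M ≤ 6 sc(ℓ_M). □

### 5.2 Absence of domination cycles

Fix φ ∈ Y* and α ∈ ℝ, and put

$$a:=a(\phi),\qquad G(x):=\tfrac\lambda2\tau(x)^2+\phi(x),\qquad S:=\{x\in Y\mid |G(x)-\alpha|\le1\}.$$

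**Lemma 5.4.** *For each k = 1, …, M there is an open set U_k ⊂ ℝ with the following properties.*

(i) *If x ∈ S and d(x) ≤ r_{k+1}, then τ(x) ∉ U_k.*

(ii) *U_k meets every interval T = [ir_k, (i + 1)r_k], i ∈ ℤ, in a set of measure at least r_k/128.*

*Proof.* Let F(t) := G(tv₀ + g_k(t)) − α and

$$U_k:=\{t\mid |F(t)|>1+2\sqrt n\,a\,r_{k+1}\}.$$

For x as in (i) and t = τ(x), the bounds (9) give ‖Px − g_k(t)‖ ≤ 2r_{k+1}. So (i) follows from (8).

To prove (ii), write

$$F(t)=\tfrac\lambda2t^2+\phi(v_0)t-\alpha+\phi(g_{k-1}(t))+\beta r_k\,\phi(p(t/r_k)).$$

Let F̃ arise from F by replacing g_{k−1} with its first-order Taylor polynomial at the left endpoint of T. By (8) and (9),

$$|F-\tilde F|\le\sqrt n\,a\,r_k^2/r_{k-1}=\sqrt n\,a\,r_{k+1}\quad\text{on }T. \tag{10}$$

Take θ in the set of Lemma 5.2. For ν = 0, 1, 2, 3 put t_ν := r_k(i + θ + ν/4) and F̃_ν := F̃(t_ν). The function F̃ is the sum of a quadratic polynomial with leading coefficient λ/2 and a term that alternates in sign at the points t_ν. Hence

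$$\tilde F_0-3\tilde F_1+3\tilde F_2-\tilde F_3=8\beta r_k\,\phi(p(\theta)),\qquad \tilde F_0-\tilde F_1-\tilde F_2+\tilde F_3=\lambda r_k^2/8.$$

So max_ν |F̃_ν| is at least βr_k a/2 and at least λr_k²/32. Averaging these bounds gives

$$\max_\nu|\tilde F_\nu|\ge\frac{\beta r_ka}{4}+\frac{\lambda r_k^2}{64}>3\sqrt n\,a\,r_{k+1}+1.$$

Here we used βq = n³ ≥ 12√n and λr_k² ≥ 9nq² > 64. By (10), at least one t_ν belongs to U_k. The four points lie in different quarters of T, so Lemma 5.2 gives (ii). □

**Lemma 5.5.** *There is a Lipschitz function h: Y → [−1/4, 1/4] such that, along every segment x(ζ) = y + ζu contained in S,*

$$\Big|\frac{d}{d\zeta}h(x(\zeta))-W(x(\zeta))\,\tau(u)\Big|\le262\,\|u\|\qquad\text{for almost all }\zeta.$$

*Proof.* On each interval T = [ir_k, (i + 1)r_k) put

$$\rho_k:=1-\frac{r_k}{\operatorname{meas}(U_k\cap T)}\,\mathbf 1_{U_k},\qquad\text{and let}\qquad \sigma_k(t):=\int_0^t\rho_k.$$

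By Lemma 5.4(ii), −127 ≤ ρ_k ≤ 1. The function σ_k vanishes at the multiples of r_k. Between them it is a difference of two numbers in [0, r_k], so |σ_k| ≤ r_k. Define

$$h(x):=\sum_{k=1}^M\chi_k(x)\,\sigma_k(\tau(x)).$$

Then h is Lipschitz and |h| ≤ 2/q ≤ 1/4.

Along the segment, the quantity to be estimated equals $\sum_{k=1}^M E_k$ almost everywhere, where

$$E_k:=\sigma_k(\tau(x))\,\frac{d\chi_k}{d\zeta}+\big(\chi_k\,\rho_k(\tau(x))-\chi_{k+1}\big)\,\tau(u).$$

This formula is also valid if τ(u) = 0. We always have |E_k| ≤ (3 + 128)‖u‖.

If d(x) > 2r_k, both cutoff functions vanish near x, so E_k = 0. If d(x) < r_{k+1}, both equal 1 near x, and ρ_k(τ(x)) = 1 by Lemma 5.4(i). Again E_k = 0. A number d(x) belongs to at most two of the intervals [r_{k+1}, 2r_k]. So at most two terms are nonzero, which proves the estimate. □

The bound in Lemma 5.5 does not depend on M, n, φ or α.

**Proposition 5.6.** *One has ex(ℓ_M) ≤ 266.*

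*Proof.* Suppose that $\mathcal D_{266,\phi}$ has a domination cycle for some φ, and let γ be its polygon. Consider an edge x(ζ) = y + ζu, 0 ≤ ζ ≤ 1. Monotonicity gives

$$(\ell_M(x(\zeta))+\phi)(u)\ge(\ell_M(y)+\phi)(u)\ge266\|u\|.$$

Since ‖Qx‖ ≤ 3 on Ω, it follows that

$$\frac d{d\zeta}G(x(\zeta))+W(x(\zeta))\,\tau(u)\ge263\,\|u\|.$$

Let α be the maximum of G on γ, and take the corresponding S and h. By Lemma 5.5, G + h increases strictly along every part of γ that lies in S.

Traverse γ from a point where G = α. It can leave S only after reaching the level α − 1. At the first time it does so, G has fallen by 1 and h has risen by at most 1/2. This contradicts the increase of G + h. So γ stays in S. But then G + h increases strictly around a closed curve, which is impossible. □

*Proof of Theorem 5.1.* Put N := log κ, Λ := Λ(n, κ) and M := ⌊N/(90 log(nN))⌋.

Suppose first that M ≥ 1, and let ℓ := ℓ_M/266. Propositions 5.3 and 5.6 give

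$$\operatorname{ex}(\ell)\le1,\qquad \operatorname{sc}(\ell)\ge M/1596,\qquad K\operatorname{diam}\Omega\le12\lambda/266\le q^{2M+3}.$$

Since M ≤ N, we have (2M + 3) log q ≤ 90M log(nN) ≤ N. Hence K diam Ω ≤ κ. Moreover Λ ≤ 1 + 90(M + 1) ≤ 181M, and 181 · 1596 < 10⁶.

If M = 0, then Λ < 91. Take two vectors w₁, w₂ of an Auerbach basis of Y, with coordinate functionals $w_1^*,w_2^*$. On the open unit ball let

$$\ell(x):=\tfrac12\big(w_1^*(x)\,w_2^*-w_2^*(x)\,w_1^*\big).$$

This map is monotone and Lipschitz of rank 1, so K diam Ω ≤ 2. The zero function is a 1-potential, so ex(ℓ) ≤ 1. The cycle through w₁/2, w₂/2, −w₁/2, −w₂/2 has Σ = 1/2 and L ≤ 4. Hence sc(ℓ) ≥ 1/8 ≥ 10⁻⁶Λ. □

Theorems 4.4(i) and 5.1 together prove (1).

### 5.3 The plane

The restriction n ≥ 3 in Theorem 4.4(i) is necessary, even for linear maps.

**Example 5.7.** On the open unit disc of the Euclidean plane let ℓ(y) := (k²y₁ + ky₂, 0) with k ≥ 1. Then K diam Ω ≤ κ := 4k². A suitably oriented circle of radius r < 1 about 0 has circulation kπr². Thus

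$$\operatorname{sc}(\ell)\ge k/2=\sqrt\kappa/4.$$

We show that ex(ℓ) ≤ 1. Suppose that $\mathcal D_{1,\phi}$ has a domination cycle, where φ = (φ₁, φ₂). At any point x = y + ζu of one of its edges,

$$(\ell(x)-\ell(y))(u)=\zeta(k^2u_1^2+ku_1u_2)\ge-\|u\|^2/4\ge-\|u\|/2.$$

So the form V dx₁ + φ₂ dx₂, with V := k²x₁ + kx₂ + φ₁, is strictly positive along every edge, endpoints included.

If φ₂ ≠ 0, multiplication by exp(kx₁/φ₂) makes this form exact. An exact form cannot be positive around a closed polygon. If φ₂ = 0, then V never vanishes on the polygon and so has constant sign. Then x₁ is strictly monotone around the polygon, which is again impossible.

## 6 Conclusions

For continuous BP ordering maps on open convex sets, existence of nondominated elements on finite sets for all tilts is a strong property. In infinite dimensions it has the same threshold as scalarization by one family f + φ, and as existence on all bounded complete sets. For Lipschitz maps on bounded domains in dimension n ≥ 3, the worst-case gap between the thresholds has the order 1 + log κ / log(n log κ) for every norm. Monotonicity of ℓ does not reduce this order.

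The comparison of thresholds carries over to minimal elements, that is, to points ā for which no other a ∈ A satisfies $\bar a-a\in\mathcal D_{s,\phi}(\bar a)$. Reversing cycles shows that their existence threshold is ex(−ℓ). If f is an s-potential of −ℓ and s′ > s, then (3) shows that the minimizers of φ − f are minimal w.r.t. $\mathcal D_{s',\phi}$.

We have not optimized the absolute constants in (1). We have also not determined the order in the Euclidean plane, which lies between √κ and κ by Example 5.7 and (5).
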